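# From Scores to Normal Forms: Which Pruned Dictionaries Preserve a Hopf Bifurcation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-guided dictionary selection deletes the library terms that contribute least to the projected signal and refits the rest by least squares. We ask which deletions leave a Hopf bifurcation intact. A set of monomials containing the linear terms is called *faithful* if, for every planar system near a Hopf point, the model fitted to transient data has the true amplitude equation. For regression on derivatives we determine all faithful sets. They are the sets containing all monomials of degrees 1, 2 and 3, and the unions of complete odd degrees that include 1 and 3. Thus one may delete all quadratic terms, and the refit reproduces their contribution to the first Lyapunov coefficient, but one may not delete only some of them. For the weak formulation we compute the bias of the odd libraries exactly. It vanishes for all systems if and only if the test function has equal gain at frequency zero and at twice the Hopf frequency. A nonnegative test function, however narrow, can turn a supercritical system into a subcritical model. Finally, the odd libraries have asymptotically the worst score among all sub-dictionaries containing the linear terms, and for generic systems neither exhaustive nor greedy selection visits them.

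**MSC codes.** 37M10, 37G10, 34C29, 93B30

**Keywords.** SINDy, Dictionary Selection, Weak Formulation, Hopf Bifurcation, Lyapunov Coefficient, Averaging

## 1 Introduction

Sparse Identification of Nonlinear Dynamics (SINDy) builds a differential equation by regressing time derivatives on a dictionary of candidate functions and discarding most of them [2, 3]. Its weak formulation first integrates the data against test functions [4]. Cho, Amaral, Klishin, Oishi and Brunton [1] proposed discarding terms according to their *score*, the change that their removal causes in the projected signal. One motivation was the Hopf bifurcation, where a small term decides stability. They also used scores to justify the omission of quadratic terms from a model of an oscillating viscoelastic flow [5].

This omission raises a question. Near a generic Hopf point the quadratic terms are much larger than the cubic ones. They also enter the first Lyapunov coefficient, which decides whether the limit cycle attracts or repels. Setting them to zero can therefore change the bifurcation. Pruning, however, is followed by a refit, and the surviving coefficients may compensate. The trajectory bound in [1, Appendix B] cannot detect such compensation: at amplitude $\varepsilon$ the deleted terms have score of order $\varepsilon$, while the transient lasts a time of order $\varepsilon^{-2}$.

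In this paper, we determine when the compensation is exact.

### 1.1 Related work

Guarantees for thresholding and backward elimination concern convergence, residuals and support recovery [1, 3, 6, 7]. They do not describe the dynamics of a model that lacks true terms. Relating model selection to asymptotic behavior is mentioned as a general direction in [1].

Cubic models are often fitted to oscillatory data. Loiseau and Brunton [8] use cubic terms to represent truncated flow modes. Normal-form parameters are estimated from data in [9, 10], and criticality is inferred by regression on a normal form in [11]. We know of no earlier classification of the libraries for which such a fit is correct.

The closest results concern inference for multiscale systems. Messenger, Burby and Bortz [12] demonstrate numerically that weak SINDy identifies first-order averaged Hamiltonian systems. The effect of quadratic terms at a Hopf point appears only at second order. For multiscale diffusions, Papavasiliou, Pavliotis and Stuart [13] prove that maximum likelihood is asymptotically unbiased under averaging, but generally biased under the second-order (homogenization) scaling. Subsampling [13] or filtering [14] removes that bias. We borrow from this literature the idea of expanding an estimator with a corrector. Our problem has the second-order scaling, yet the outcome is the opposite: unfiltered regression is exact, and smoothing creates the bias.

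The normal form and averaging theory we use are classical [15, 16], as is the positivity of generalized Vandermonde determinants [17].

### 1.2 Contributions and Paper Structure

(i) We compute the limiting amplitude equation of every pruned model that retains the linear terms (Proposition 1). For regression on derivatives, we classify the faithful sub-dictionaries of all degrees (Theorem 1).

(ii) For the weak formulation, we give the exact bias of the odd libraries and the test functions that remove it. We also classify the faithful sub-dictionaries of the cubic library (Theorem 2 and Corollary 1).

(iii) We show that score-based selection misses the odd libraries (Proposition 2), and that the mechanism behind them extends to degenerate Hopf points (Proposition 3).

**Paper Structure.** Section 2 fixes the setting and Section 3 describes the pruned model. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

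## 2 Background

### 2.1 Notation

Let $\mathcal H_j$ be the set of monomials of degree $j$ in the state variables $x,y$. A *sub-dictionary* is a finite set $S$ of monomials. The same $S$ is used in both equations, as in the all-coordinate search of [1]. Degree $j$ is *complete* in $S$ if $\mathcal H_j\subset S$, and *partial* if $S$ contains some but not all of $\mathcal H_j$.

We use a complex coordinate $z=u_1+iu_2=\rho e^{i\theta}$. Polynomials are complex-valued polynomials in $u_1,u_2$, also regarded as planar vector fields. A *form* is a homogeneous polynomial. We write
$$F=\sum_n[F]_n(\rho)e^{in\theta},\qquad F\cdot G=\operatorname{Re}(F\bar G),\qquad \nabla W=\partial_1W+i\partial_2W.$$
The mean of $F\bar G$ over the unit circle is denoted by $(F,G)$.

An even polynomial $g$ has only even harmonics. Hence there is a unique even polynomial $h_g$ with $\partial_\theta h_g-ih_g=g$, namely $[h_g]_n=[g]_n/(i(n-1))$. Put
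$$X_gF=DF\,h_g,\qquad W_g=z\cdot h_g .$$
Both are real-linear in $g$, and $W_g$ is the odd real polynomial with $\partial_\theta W_g=z\cdot g$.

### 2.2 Hopf bifurcation

Consider a $C^5$ planar family $\dot{\mathbf x}=f(\mathbf x,\mu)$ with $f(0,\mu)=0$, whose Jacobian at $(0,0)$ has eigenvalues $\pm i\omega\ne0$. It may be the restriction of a larger system to a center manifold. Choose the time unit so that $\omega=1$, and a real-linear isomorphism $L:\mathbb R^2\to\mathbb C$ that turns the Jacobian into multiplication by $i$. With $\mu=\varepsilon^2$ and $z=L\mathbf x/\varepsilon$,
$$\dot z=f_\varepsilon(z)=iz+\varepsilon q(z)+\varepsilon^2c(z)+O(\varepsilon^3),\qquad q=q_2z^2+q_0|z|^2+q_{-2}\bar z^2. \tag{2.1}$$
Here $c$ is a linear form plus a cubic form, and remainders are taken in $C^1$ on bounded sets. Every triple $(L,q,c)$ occurs.

**Lemma 1.** *Let $g$ be an even polynomial, $k$ an odd polynomial, and $k_\varepsilon$ even polynomials with bounded degree and coefficients. Consider*
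$$\dot z=iz+\varepsilon g+\varepsilon^2(k+k_\varepsilon)+O(\varepsilon^3),\tag{2.2}$$
*and put $\Lambda=[k+X_gg]_1$ and $R=\operatorname{Re}\Lambda$. Suppose that the solution of $\rho'=R(\rho)$, $\rho(0)=|z(0)|>0$, exists on $[0,T]$. Then, for small $\varepsilon$ and $0\le t\le T/\varepsilon^2$,*
$$z=\zeta+\varepsilon h_g(\zeta),\qquad \dot\zeta=i\zeta+O(\varepsilon^2),\qquad |\zeta(t)|=\rho(\varepsilon^2t)+O(\varepsilon).$$

We call $\rho'=R(\rho)$ the *amplitude equation*. Its simple positive zeros give limit cycles with the same stability [16], and $\operatorname{Im}\Lambda/\rho$ is the frequency correction. For (2.1),
$$R=\alpha\rho+l\rho^3,\qquad l=l_c+l_q,\qquad l_q=-\operatorname{Im}(q_0q_2), \tag{2.3}$$
where $\operatorname{Re}[c]_1=\alpha\rho+l_c\rho^3$. This is the usual formula for the first Lyapunov coefficient $l$ [15]. We assume $\alpha l\neq0$. The bifurcation is supercritical if $l<0$ and subcritical if $l>0$.

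### 2.3 Strong and weak regression

A *dataset* consists of finitely many noise-free trajectories of (2.1), with fixed nonzero initial values of $z$, observed on intervals $[0,T_j/\varepsilon^2]$. We require that their limiting amplitudes $\rho_j$ exist on $[0,T_j]$ and are not all constant. Define a measure $\nu$ and its moments by
$$\int F\,d\nu=\sum_j\int_0^{T_j}F(\rho_j(\tau))\,d\tau,\qquad M_n=\int\rho^n\,d\nu .$$
The support of $\nu$ is an infinite compact subset of $(0,\infty)$.

Let $\phi$ be a real, compactly supported $C^1$ function independent of $\varepsilon$ (the *weak form*), or the Dirac mass (the *strong form*). Set
$$F^\phi(s)=\int F(z(s+t))\phi(t)\,dt,\qquad \langle F,G\rangle_\varepsilon=\varepsilon^2\sum_{\text{trajectories}}\int F^\phi\,\overline{G^\phi}\,ds,$$
where $s$ runs over all translates that fit in the observation interval. Let $V$ be the complex span of $S$. The *pruned model* is the $\hat f_\varepsilon\in V$ that minimizes $\|f_\varepsilon-\hat f_\varepsilon\|_\varepsilon$.

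This is the ordinary regression of $\dot x$ and $\dot y$ on $S$. Indeed, rescaling the state preserves $V$, and least squares with common regressors commutes with linear changes of the targets. In the weak form the target is $f_\varepsilon^\phi(s)=-\int z(s+t)\phi'(t)\,dt$.

The test function enters the limit through
$$w_n=\Big|\int\phi(t)e^{int}dt\Big|^2=w_{-n},\qquad \langle F,G\rangle=\sum_nw_n\int[F]_n\overline{[G]_n}\,d\nu .$$
In the strong form every $w_n$ equals 1. We always assume that $\phi$ is *admissible*: $w_j,w_{j-2},\dots,w_{-j}>0$ for each degree $j$ occurring in $S$. Then $\langle\cdot,\cdot\rangle$ is positive definite on $V$, and $P$ denotes the orthogonal projection onto $V$. Even and odd polynomials are orthogonal.

### 2.4 Score and stepwise regressors

Following [1], the all-coordinate score of the terms deleted from a library $\mathcal D\supset S$ is
$$\operatorname{Score}(\mathcal D\setminus S)=\sum_{b\in\{\dot x,\dot y\}}\frac{\|(\mathcal P_{\mathcal D}-\mathcal P_S)b\|_\varepsilon}{\|b\|_\varepsilon},$$
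with projections taken in $\langle\cdot,\cdot\rangle_\varepsilon$. The exhaustive stepwise regressor (ESR) minimizes it for each size of $S$. The greedy backward stepwise regressor (GBSR) deletes one term at a time, minimizing the resulting score at each step.

## 3 Amplitude Equation of a Pruned Model

**Proposition 1.** *Let $\mathcal H_1\subset S$, and put $g=Pq$ and $e=q-g$. Let $k$ be the odd element of $V$ determined by*
$$\langle k,v\rangle=\langle c+X_qe,v\rangle+\langle e,X_qv\rangle\qquad\text{for all odd }v\in V. \tag{3.1}$$
*Then the pruned model has the form (2.2). Its amplitude equation is $\rho'=\hat R(\rho)$, where $\hat R=\operatorname{Re}\hat\Lambda$ and $\hat\Lambda=[k+X_gg]_1$.*

The terms containing $e$ in (3.1) are the effect of refitting. The deleted terms deform the orbits, and on the deformed orbits they become correlated with the odd columns of the dictionary.

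We call $S\supset\mathcal H_1$ **faithful** for $\phi$ if $\hat R=R$ for every system (2.1) and every dataset. If $S\supset\mathcal H_1\cup\mathcal H_2\cup\mathcal H_3$, then $g=q$ and $k=c$, so $S$ is faithful for every $\phi$.

## 4 Theoretical result: Faithfulness and Score

### 4.1 Classification in the strong form

An *odd library* is a set $\bigcup_{j\in J}\mathcal H_j$, where $J$ is a finite set of odd positive integers containing 1 and 3.

**Theorem 1.** *A sub-dictionary $S\supset\mathcal H_1$ is faithful in the strong form if and only if it contains $\mathcal H_2\cup\mathcal H_3$ or is an odd library.*

In particular, regression on $x,y,x^3,x^2y,xy^2,y^3$ recovers the whole coefficient $l_c+l_q$, with no symmetry assumption on the system. Adding the single term $1$, $x^2$ or $x^5$ destroys this property, although it can only improve the fit.

### 4.2 Weak formulation

**Theorem 2.** *Let $\phi$ be admissible, the strong form included.*

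*(a) For an odd library with degree set $J$, the difference $\hat\Lambda-\Lambda$ is the unique element of $\operatorname{span}\{\rho^j:j\in J\}$ such that*
$$w_1\int(\hat\Lambda-\Lambda)\rho^j\,d\nu=\frac i2M_{j+3}\big[(j+1)K+(j-1)(w_2-w_0)q_0q_2\big],\qquad j\in J, \tag{4.1}$$
*where $K=w_2|q_2|^2-w_0|q_0|^2-\frac13w_2|q_{-2}|^2$. The library is faithful if and only if $w_0=w_2$. The stronger identity $\hat\Lambda=\Lambda$ holds for all systems if and only if $w_0=w_2=0$.*

*(b) A sub-dictionary $S\supset\mathcal H_1$ of degree at most 3 is faithful if and only if either it contains $\mathcal H_2\cup\mathcal H_3$, or $S=\mathcal H_1\cup\mathcal H_3$ and $w_0=w_2$.*

Every nonzero nonnegative test function has $w_2<w_0$. This includes the polynomial bumps used in [1, 4]. The resulting bias diverges with the length of the record.

**Corollary 1.** *For $S=\mathcal H_1\cup\mathcal H_3$ we have $\hat R=\hat\alpha\rho+\hat l\rho^3$, where*
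$$\hat l=l+\frac{w_2-w_0}{w_1}\cdot\frac{M_2M_6}{M_2M_6-M_4^2}\;l_q,\qquad \hat\alpha=\alpha-\frac{M_4}{M_2}(\hat l-l). \tag{4.2}$$
*Suppose that $\alpha>0$, $l<0$ and $l_q<0$, and use the weak form with $\phi\ge0$. Observe one trajectory with $0<\rho(0)<\rho_*=\sqrt{-\alpha/l}$ for a slow time $T$. For all large $T$,*
$$\hat\alpha<0<\hat l,$$
*and $\sqrt{-\hat\alpha/\hat l}\to\rho_*$ as $T\to\infty$.*

The model therefore has a limit cycle near the observed one, but the cycle repels and the origin attracts. Here $\varepsilon\to0$ is taken first, for each fixed $T$.

**Remark 1.** The bias is easy to remove. If $\phi$ is $C^2$ and $0<w_2<w_0$, replace it by
$$\phi+\tfrac12\sqrt{w_0/w_2-1}\;\phi' .$$
This multiplies $w_n$ by $1+\frac14n^2(w_0/w_2-1)$, and so makes $w_0$ and $w_2$ equal. For $\phi\in C^4$, the test function $\phi'''+4\phi'$ has $w_0=w_2=0$. It recovers the frequency correction as well, which the strong form does not.

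**Remark 2.** Fix $S\supset\mathcal H_1$ of any degree. For nonnegative test functions with sufficiently short support, $S$ is faithful only if it contains $\mathcal H_2\cup\mathcal H_3$. Indeed, $w_n/w_0\to1$ as the support shrinks and $\hat R$ is continuous in these ratios, so each failure in Theorem 1 persists. The odd libraries fail by Theorem 2.

### 4.3 What the score selects

Let $\ell_b$ and $Q_b$, for $b\in\{\dot x,\dot y\}$, be the linear and quadratic Taylor terms of the components of $f(\cdot,0)$.

**Proposition 2.** *Let $\mathcal D$ consist of all monomials up to some degree $N\geq3$, and let $\phi$ be admissible for $\mathcal D$. If $\mathcal H_1\subset S\subset\mathcal D$, then*
$$\operatorname{Score}(\mathcal D\setminus S)=\varepsilon\sum_b\frac{\|Q_b-PQ_b\|}{\|\ell_b\|}+O(\varepsilon^2).$$
*The leading coefficient attains its largest possible value at the odd libraries.*

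*Suppose that each of $x^2,xy,y^2$ occurs in some $Q_b$. Then, for small $\varepsilon$, ESR and GBSR retain $\mathcal H_1\cup\mathcal H_2$ as long as five terms remain. They never visit an odd library, and their five-term model has $\hat l=l_q$.*

The quadratic terms did receive low scores in the viscoelastic experiment of [1]. Theorem 1 shows that, near a Hopf point and in the strong form, a linear and cubic model does not need such smallness.

### 4.4 Degenerate Hopf points

The strong form succeeds because $\dot z\cdot z|z|^{2j-2}$ is a total derivative, so large oscillations in $\dot z$ leave only a boundary term. For the rotation-equivariant library $\{z|z|^{2j}\}$, this works at every order.

**Proposition 3.** *Let $p$ be a real polynomial of degree at most $m$, and let $\rho>0$ be a nonconstant solution of $\rho'=\rho\,p(\rho^2)$ on $[0,T]$. There are $C,\delta_0>0$ with the following property. Let $\eta>0$, and let $z$ be any $C^1$ curve on $[0,T/\eta]$ with*
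$$\big||z(t)|-\rho(\eta t)\big|\le\delta\le\delta_0 .$$
*Fit $\dot z\approx z\,\hat p(|z|^2)$ by least squares over complex polynomials $\hat p$ of degree at most $m$. Then the coefficients of $\eta^{-1}\operatorname{Re}\hat p-p$ are at most $C\delta$ in absolute value.*

In the unfolding of a Hopf point of codimension $m$, the relevant scales are $\eta=\varepsilon^{2m}$ and $\delta=O(\varepsilon)$. A radial drift of size $\varepsilon^{2m}$ is thus recovered underneath a residual of size $\varepsilon$.

## 5 Examples

The numbers below are evaluations of the limiting formulas, not simulations.

### 5.1 Deleting every true nonlinear term

Consider
$$\dot x=\mu x-y+x^2,\qquad \dot y=x+\mu y+x^2 .$$
Here $q_0q_2=i/4$, so $R=\rho-\rho^3/4$. Observe the amplitude as it grows from $0.2$ to $1.98$. Integration gives $(M_2,M_4,M_6)\approx(7.814,\,23.495,\,78.612)$.

Let $\phi=t^{17}(\pi-t)^{17}$ on $[0,\pi]$, which is half a period. Then $(w_1,w_2,w_3)/w_0\approx(0.935,\,0.765,\,0.546)$. With $S=\mathcal H_1\cup\mathcal H_3$ we obtain the following.

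| Model | Amplitude equation | Limit cycle |
|---|---|---|
| True system | $\rho'=\rho-\rho^3/4$ | attracting |
| Deletion without refit | $\rho'=\rho$ | none |
| Strong refit | $\rho'=\rho-\rho^3/4$ | attracting |
| Weak refit with $\phi$ | $\rho'\approx-0.86\rho+0.37\rho^3$ | repelling |
| Weak refit corrected as in Remark 1 | $\rho'=\rho-\rho^3/4$ | attracting |

### 5.2 A better score with worse dynamics

For
$$\dot x=\mu x-y+x^2+xy+y^2-x^3,\qquad \dot y=x+\mu y,$$
we have $l_q=1/4$ and $l=-1/8$. In the strong form, the five-term model chosen by ESR and GBSR has score $O(\varepsilon^2)$ and is subcritical. The six-term odd library has score of order $\varepsilon$ and gives the correct supercritical amplitude equation.

## 6 Conclusion

Refitting after pruning can carry out a normal-form computation, and in the strong form we have identified exactly the monomial libraries for which it always does so. The score does not detect these libraries. The weak form preserves their faithfulness only when the test function has equal gain at frequencies $0$ and $2\omega$.

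Our results concern noise-free continuous data, all translates of a fixed test function, and the limit of small amplitude. Faithfulness is a requirement over all systems, so an unfaithful library may still work for a particular one. Beyond degree 3, our proof of necessity uses datasets with several trajectories. The classification in higher degree for arbitrary test functions remains open, as does the case of several Hopf frequencies.

## Appendix A. Collection of Proofs

### A.1 Proof for Lemma 1

Substitute $z=\zeta+\varepsilon h_g(\zeta)$. The derivative of $h_g$ in the direction $i\zeta$ is $\partial_\theta h_g=ih_g+g$. Hence
$$\dot\zeta=i\zeta+\varepsilon^2G(\zeta)+O(\varepsilon^3),\qquad G=k+k_\varepsilon+X_gg,\qquad [G]_1=\Lambda .$$
Write $\zeta=re^{i\vartheta}$. Fix a compact interval in $(0,\infty)$ whose interior contains $\rho([0,T])$, and work until $r$ first leaves it. Then $\dot r=O(\varepsilon^2)$ and $\dot\vartheta=1+O(\varepsilon^2)$. For a polynomial $A$ and $n\ne0$, integration by parts gives
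$$\int_0^tA(r)e^{in\vartheta}ds=O(1),\qquad t\le T/\varepsilon^2. \tag{A.1}$$
Apply this to $\dot r=\varepsilon^2\operatorname{Re}\sum_n[G]_n(r)e^{i(n-1)\vartheta}+O(\varepsilon^3)$. We get
$$r(t)=\rho(0)+\varepsilon^2\int_0^tR(r)\,ds+O(\varepsilon).$$
Gronwall's inequality gives $r(t)=\rho(\varepsilon^2t)+O(\varepsilon)$. In particular, $r$ does not leave the interval. ∎

### A.2 Proof for Proposition 1

Apply Lemma 1 to the data. For $t$ in the support of $\phi$ we have $\zeta(s+t)=e^{it}\zeta(s)+O(\varepsilon^2)$. Thus, for a polynomial $F$,
$$F^\phi(s)=\sum_n\Big(\int\phi\, e^{int}dt\Big)[F+\varepsilon X_qF]_n(r(s))\,e^{in\vartheta(s)}+O(\varepsilon^2).$$
By (A.1), products of different harmonics contribute $O(\varepsilon^2)$ to $\langle F,G\rangle_\varepsilon$. If $F$ and $G$ have opposite parity, they have no harmonic in common, so the term of order one vanishes identically. Replacing $r$ by $\rho$ in the remaining terms gives
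$$\begin{aligned}\langle F,G\rangle_\varepsilon&=\langle F,G\rangle+O(\varepsilon)&&\text{always},\\ \langle F,G\rangle_\varepsilon&=\varepsilon\big(\langle X_qF,G\rangle+\langle F,X_qG\rangle\big)+O(\varepsilon^2)&&\text{for opposite parity}.\end{aligned} \tag{A.2}$$

Write $\hat f_\varepsilon=iz+\varepsilon g+\varepsilon^2\tilde k$ with $\tilde k\in V$. The normal equations are
$$\langle\tilde k,v\rangle_\varepsilon=\langle c,v\rangle_\varepsilon+\varepsilon^{-1}\langle e,v\rangle_\varepsilon+O(\varepsilon),\qquad v\in V.$$
Since $\langle e,v\rangle=0$, the right side is bounded. The Gram matrix has a positive definite limit, so $\tilde k$ is bounded. For odd $v$, (A.2) shows that the odd part of $\tilde k$ satisfies (3.1) up to $O(\varepsilon)$. That part is therefore $k+O(\varepsilon)$. ∎

### A.3 Auxiliary lemmas

**Lemma 2.** *Let $\mathcal H_1\subset S$.*

*(a) If $S$ is faithful, then $\mathcal H_3\subset S$.*

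*(b) If $p$ is a real polynomial in $\rho^2$ and $v=pz\in V$, then*
$$w_1\int(\hat R-R)\rho\,p\,d\nu=\operatorname{Re}\big(\langle e,X_qv\rangle-\langle X_eg,v\rangle\big). \tag{A.3}$$
*In the strong form, this equals $\operatorname{Re}\langle e,\nabla(pW_g)\rangle$.*

*Proof.* (a) Take $q=0$ and $c=z-z|z|^2$. Then $k=Pc$, and
$$\|c-Pc\|^2=\operatorname{Re}\langle c-k,c\rangle=w_1\int(R-\hat R)R\,d\nu=0 .$$
Every harmonic of $c-Pc$ has positive weight, so $z|z|^2\in V$. Since $V$ is closed under conjugation, it contains $x|z|^2$ and $y|z|^2$. Both $x^2$ and $y^2$ occur in the positive definite form $|z|^2$, so $\mathcal H_3\subset S$.

(b) The left side of (A.3) is $\operatorname{Re}\langle k+X_gg-c-X_qq,v\rangle$. Now use (3.1) and the identity $X_qe+X_gg-X_qq=-X_eg$.

For the last claim, note that $Dv$ is symmetric and $pW_g=v\cdot h_g$. Hence
$$\begin{aligned}e\cdot X_qv-v\cdot X_eg-e\cdot\nabla(pW_g)&=e\cdot Dv\,h_e-v\cdot(Dg\,h_e+Dh_g\,e)\\&=\partial_\theta\big(\tfrac12h_e\cdot Dv\,h_e-v\cdot Dh_g\,h_e\big).\end{aligned}$$
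The second equality is the Leibniz rule for the action of rotations on vector fields. Its generator $\partial_\theta-i$ maps $v,h_e,h_g$ to $0,e,g$. The expression therefore has mean zero on every circle. ∎

**Lemma 3.** *Let $\sigma$ be a finite positive measure on $(0,\infty)$ with bounded infinite support.*

*(a) A nonzero real combination of $m$ distinct nonnegative powers of $t$ is not orthogonal in $L^2(\sigma)$ to $m$ distinct nonnegative powers.*

*(b) Let $1\le r\le n$ be integers, let $s$ be the projection of $1$ onto $\operatorname{span}\{t^r,\dots,t^n\}$, and put $\psi(\lambda)=\int(1-s)t^\lambda d\sigma$. Then $0<\psi(0)\le\int d\sigma$, and*
$$0\le\frac{\psi(\lambda)}{\psi(0)}<\frac{\int t^\lambda d\sigma}{\int d\sigma}\qquad\text{for }0<\lambda\le r .$$

*Proof.* (a) For increasing exponents $a_i$ and $b_j$,
$$\det\Big[\int t^{a_i+b_j}d\sigma\Big]=\int_{t_1<\dots<t_m}\det[t_k^{a_i}]\det[t_k^{b_j}]\,d\sigma^m>0,$$
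because generalized Vandermonde determinants are positive [17].

(b) Write $\psi_r$ for $\psi$, and allow $r=n+1$ with $s=0$. The bounds on $\psi_r(0)=\|1-s\|^2$ are clear. The polynomial $1-s$ uses $n-r+2$ powers, and $\psi_r$ vanishes at the $n-r+1$ points $r,\dots,n$. By (a) it has no other zero in $[0,\infty)$, so it is positive on $[0,r)$.

For $r\le n$, the function $\Delta_r=\psi_r/\psi_r(0)-\psi_{r+1}/\psi_{r+1}(0)$ comes from a combination of the same $n-r+2$ powers. It is negative at $r$ and vanishes at $0,r+1,\dots,n$. By (a) it has no other zero, so it is negative on $(0,r+1)$. Summing $\Delta_r,\dots,\Delta_n$ proves the upper bound. ∎

**Lemma 4.** *Let $a\ge2$ be a partial degree of $S$, and let $P_a$ be the $(\cdot,\cdot)$-orthogonal projection onto $\operatorname{span}(S\cap\mathcal H_a)$, with values regarded as forms of degree $a$. There is a choice of $L$ for which:*

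*(a) if $a$ is even and $s=P_a1$, then $Z:=\big(1-s,(\partial_1+\partial_2)W_{(1+i)s}\big)>0$;*

*(b) if $a$ is odd, then $Y:=\operatorname{Re}(P_ae^{3i\theta},e^{i\theta})>0$.*

*Proof.* Choose $L$ so that, up to the scale $\varepsilon$, $x=u_1$ and $y=u_1+\beta u_2$. Let the retained monomials be $x^{a-n_i}y^{n_i}$ for $1\le i\le m$. The matrix $\big[\binom{n_i}{k}\big]_{0\le k<m}$ is invertible, so their span has a basis
$$u_1^{a-k}u_2^k+O(\beta),\qquad 0\le k<m.$$
By continuity as $\beta\to0$, it suffices to treat the space $U$ of degree-$a$ forms divisible by $u_1^j$, where $j=a-m+1\in[1,a]$. This space is invariant under $u_2\mapsto-u_2$. Put $t=\cos^2\theta$.

(a) On the unit circle, $s$ is the polynomial of Lemma 3(b) with $n=a/2$, $r=\lceil j/2\rceil$, and $\sigma$ the law of $t$ for uniform $\theta$. We have
$$W_{(1+i)s}=W_s+W_{is},\qquad \partial_\theta W_s=u_1s,\qquad \partial_\theta W_{is}=u_2s.$$
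The forms $\partial_1W_s$ and $\partial_2W_{is}$ are odd in $u_2$, so they do not contribute to $Z$. On the circle, $W_{is}=\int_{\pi/2}^\theta s\sin\theta\,d\theta$. Hence $W_{is}$ is divisible by $u_1^{2r+1}$, and $\partial_1W_{is}\in U$ does not contribute either.

Near $\theta=\pi/2$ we have $W_s=C+O(t^{r+1})$, where
$$C=\int_0^{\pi/2}s\cos\theta\,d\theta=\frac\pi2\Big(\int t^{1/2}d\sigma-\psi(1/2)\Big)>0$$
by Lemma 3(b). On the circle, $\partial_2W_s=(a+1)W_s\sin\theta+ts$. This is a polynomial in $t$ of degree at most $n$, and it equals $(a+1)C\sqrt{1-t}+O(t^r)$. Write $\sqrt{1-t}=1-\sum_{k\ge1}c_kt^k$, where $c_k>0$ and $\sum c_k=1$. Since $0\le\psi(k)\le\psi(0)$ for $k<r$,
$$Z=(a+1)C\Big(\psi(0)-\sum_{1\le k<r}c_k\psi(k)\Big)>0 .$$

(b) We have $Y=(P_a\cos\theta,\cos3\theta)+(P_a\sin\theta,\sin3\theta)$. Put $n=(a-1)/2\geq1$. On the circle, $U$ is spanned by
$$t^k\cos\theta\quad(\lfloor j/2\rfloor\le k\le n),\qquad t^k\sin\theta\quad(\lceil j/2\rceil\le k\le n).$$
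Recall that $\cos3\theta=(4t-3)\cos\theta$ and $\sin3\theta=(4t-1)\sin\theta$. Each summand of $Y$ is therefore $4\int s\,(t-\bar t\,)\,d\sigma$. Here $\sigma$ is the image of $\cos^2\theta\,d\theta/2\pi$ or of $\sin^2\theta\,d\theta/2\pi$, its mean $\bar t$ is $3/4$ or $1/4$, and $s$ is the projection of $1$ onto the corresponding powers of $t$.

If the lower index is $0$ or $n+1$, then $s$ is constant and the summand vanishes. Otherwise the summand equals $4(\bar t\,\psi(0)-\psi(1))$, which is positive by Lemma 3(b). At least one of the two lower indices lies in $[1,n]$. ∎

### A.4 Proof for Theorem 1

Sufficiency follows from Section 3 and Theorem 2(a), whose proof is independent of this one.

For necessity, let $S$ be faithful with $\mathcal H_2\not\subset S$. By Lemma 2, $\mathcal H_3\subset S$ and
$$E_1:=\operatorname{Re}\langle e,\nabla W_g\rangle=0,\qquad E_2:=\operatorname{Re}\langle e,\nabla(\rho^2W_g)\rangle=0 .$$
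Write $F^{(j)}$ for the part of $F$ of degree $j$. For forms of degrees $j,j'$ of equal parity, $\langle F,G\rangle=M_{j+j'}(F,G)$.

**Step 1: the moments may be varied independently.** Fix $L$ and $q$, and choose $c$ so that $R=\rho-\rho^3$. Many short trajectories starting at an amplitude $r\neq1$ approximate any positive multiple of $\delta_r$. The closure of the attainable vectors $(M_0,M_2,\dots,M_{2n})$ thus contains the convex cone generated by the vectors $(1,r^2,\dots,r^{2n})$, which has nonempty interior. Now $E_1$, $E_2$ and the coefficients of $\hat R-R$ are rational functions of finitely many even moments. Hence they vanish identically as rational functions.

We will use the following consequence of block inversion. Let $U$ be the even or odd part of $V$, let $N$ be its top degree, and let $U'$ be its part of lower degree. Let $d\in U$ and $d'\in U'$ represent, on $U$ and on $U'$, an antilinear functional $\Psi$ that does not depend on $M_{2N}$. This moment enters only the top diagonal block of the Gram matrix. So, as $M_{2N}\to\infty$ with the other moments fixed,
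$$d\to d',\qquad \big(M_{2N}d^{(N)},v\big)\to\Psi(v)-\langle d',v\rangle \tag{A.4}$$
for each form $v\in U$ of degree $N$.

**Step 2: no even degree is partial.** Suppose that $a$ is the least partial even degree. Take $q=(1+i)\rho^2$, and take $L$ and $s$ from Lemma 4(a).

If the top even degree $N$ exceeds $a$, then $N\ge4$, and (A.4) applies to $g$ with $\Psi=\langle q,\cdot\rangle$. The only explicit occurrence of $M_{2N}$ in $E_1$ is
$$-M_{2N}\operatorname{Re}\big(g^{(N)},\nabla W_{g^{(N)}}\big)=O(1/M_{2N}).$$
So the identity $E_1\equiv0$ survives the removal of degree $N$. Repeating this, we may assume that $a$ is the top even degree.

The map $g\mapsto\nabla W_g$ preserves degree, and the lower even degrees occurring in $S$ are complete. Since $e\perp V$,
$$E_1=\operatorname{Re}\langle e,\nabla W_{g^{(a)}}\rangle .$$

If $a=2$, let $M_4\to\infty$. The normal equations give $g^{(2)}\to(1+i)s$, with $g^{(0)}$ bounded. Then $E_1/M_4\to Z>0$, a contradiction.

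If $a\ge4$, then $S$ has no quadratic monomial. Let $A$ be the $L^2(\nu)$-projection of $\rho^2$ onto the powers $\rho^j$, where $j<a$ runs over the even degrees of $S$. By Lemma 3(a),
$$\gamma=\int(\rho^2-A)\rho^a\,d\nu\ne0 .$$
By (A.4), as $M_{2a}\to\infty$ we have $g\to(1+i)A$ and $M_{2a}g^{(a)}\to\gamma(1+i)s$. For every form $v$ of degree $a$, it follows that $\langle e,v\rangle\to\gamma(1+i)(1-s,v)$. Thus $M_{2a}E_1\to\gamma^2Z>0$, again a contradiction.

**Step 3: no even degree occurs.** Suppose that the set $J_e$ of even degrees of $S$ is nonempty. These degrees are complete, and $2\notin J_e$. Take $q=i\rho^2+z^2$. Then $g=iA(\rho)+B(\rho)e^{2i\theta}$, where $A$ and $B$ are the projections of $\rho^2$ onto the powers with exponents in $J_e$ and in $J_e\setminus\{0\}$, respectively. We have $W_g=\rho(B\sin\theta-A\cos\theta)$, and averaging over $\theta$ gives
$$E_2=\frac12\int\rho^2\big[(\rho^2-A)(\rho B'+4B)-(\rho^2-B)(\rho A'+2A)\big]d\nu .$$

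If $J_e=\{0\}$, then $A=M_2/M_0$ and $B=0$, so $E_2=-M_2M_4/M_0\neq0$.

Otherwise let $N=\max J_e\ge4$. The coefficients $A_N,B_N$ of $\rho^N$ are nonzero by Lemma 3(a). Neither $A$ nor $B$ depends on $M_{2N+2}$, and the coefficient of this moment in $E_2$ is $-A_NB_N\ne0$. Both cases contradict $E_2\equiv0$.

**Step 4: no odd degree is partial.** Now $g=0$. Since $c+X_qq\in V$, equation (3.1) gives
$$\hat\Lambda-\Lambda=[d]_1,\qquad\text{where }d\in V\text{ satisfies }\ \langle d,v\rangle=\Psi(v):=\langle q,X_qv\rangle\quad(v\in V). \tag{A.5}$$
On a form of degree $j$, $\Psi$ involves only $M_{j+3}$. Suppose that $a\ge5$ is the least partial degree. By (A.4), the identity $\operatorname{Re}[d]_1\equiv0$ survives the successive removal of all higher degrees. So assume that $a$ is the top degree.

Take $L$ from Lemma 4(b) and $q=e^{i\pi/4}z^2$, so that $h_q=-iq$. In general,
$$X_q(Ae^{in\theta})=\tfrac12\big(A'+nA/\rho\big)h_q\,e^{i(n-1)\theta}+\tfrac12\big(A'-nA/\rho\big)\bar h_q\,e^{i(n+1)\theta}. \tag{A.6}$$
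For real $A$, this shows that $\Psi(Ae^{in\theta})$ vanishes unless $n\in\{1,3\}$. It is purely imaginary for $n=1$, and equals $\frac12\int\rho^3(\rho A'-3A)\,d\nu$ for $n=3$.

Let $P'$ be the projection onto the lower degrees of $V$. These are complete, so $P'$ preserves each harmonic and preserves real radial profiles. Moreover, $\Psi(v)-\langle d',v\rangle=\Psi(v-P'v)$. Thus (A.4) gives
$$M_{2a}d^{(a)}\to P_a\big(i\gamma_1e^{i\theta}+\gamma_3e^{3i\theta}\big),\qquad\gamma_1\in\mathbb R,\qquad\gamma_3=\frac12\int\rho^4A'\,d\nu .$$
Here $A$ is $\rho^a$ minus its projection onto the powers $\rho^j$, where $j$ runs over the degrees of $S$ with $3\le j<a$. We used $\int\rho^3A\,d\nu=0$.

The coefficient of $\rho^a$ in $\operatorname{Re}[d]_1$ is $\operatorname{Re}(d^{(a)},e^{i\theta})$, and it vanishes. Since $(P_ae^{i\theta},e^{i\theta})$ is real, we get $\gamma_3Y=0$. Hence $\gamma_3=0$ for every dataset.

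Let $m\geq1$ be the number of powers in this projection, and let $\nu$ approach a measure with $m$ atoms $r_i$ of masses $\nu_i$. The Gram matrix of these powers remains invertible. In the limit $A$ vanishes at the atoms and does not depend on the masses. It has at most $m+1$ terms, so these $m$ zeros are simple by Descartes' rule of signs. For suitable masses, $\sum_i\nu_ir_i^4A'(r_i)\ne0$, a contradiction.

Therefore $S$ is an odd library. ∎

### A.5 Proof for Theorem 2

(a) Formula (A.5) holds for every admissible $\phi$. The polynomial $[d]_1$ lies in $\operatorname{span}\{\rho^j:j\in J\}$, so it is determined by its integrals against these powers. Take $v=\rho^je^{i\theta}\in V$. We have
$$h_q=-iq_2z^2+iq_0|z|^2+\tfrac i3q_{-2}\bar z^2,\qquad X_qv=\tfrac12\rho^{j-1}\big[(j+1)h_q+(j-1)\bar h_qe^{2i\theta}\big]$$
by (A.6). Pairing with $q$ gives (4.1). Its real part is
$$w_1\int(\hat R-R)\rho^j\,d\nu=\frac{j-1}2(w_2-w_0)\,l_q\,M_{j+3}. \tag{A.7}$$
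Since $3\in J$, this vanishes for all $q$ and all $j\in J$ exactly when $w_0=w_2$. If $\hat\Lambda=\Lambda$ for all $q$, then $j=1$ in (4.1) gives $K\equiv0$, so $w_0=w_2=0$. The converse is immediate.

(b) Sufficiency is known. Let $S$ be faithful, so that $\mathcal H_3\subset S$. If $S$ has no even monomial, apply (a). Otherwise $w_0>0$, and we must show that $\mathcal H_2\subset S$.

Choose $c$ so that $R=\rho-\rho^3$. Fix $m>0$, and observe the amplitude solution joining $0$ to $1$ over the slow interval $[-mT,T]$. Then $\nu/T\to m\delta_0+\delta_1$ as $T\to\infty$. The limiting inner product is positive definite on the even part of $V$. Hence $g$ converges, and we may use this limiting measure in (A.3).

Take $v=(\rho^2-1)z$. It vanishes at the origin and on the unit circle, so $\operatorname{Re}\langle e,X_qv\rangle=0$. Also, $X_qv$ vanishes at the origin and equals $h_q+z^2\bar h_q$ on the circle. Its harmonics $0,\pm2$ there are those of
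$$q^*=-i\xi z^2+i\bar\xi|z|^2+\tfrac i3q_{-2}\bar z^2,\qquad \xi=q_2+\bar q_0 .$$
Define the Hermitian form $H(F,G)=\langle F-PF,G\rangle$ on quadratic forms. We have shown that $\operatorname{Re}H(q,q^*)=0$ for all $q$.

Adding $\kappa z^2-\bar\kappa|z|^2$ to $q$ does not change $q^*$. Therefore
$$\operatorname{Re}H\big(\kappa z^2-\bar\kappa|z|^2,\;q^*\big)=0\qquad\text{for all }\kappa,\xi,q_{-2}\in\mathbb C .$$
Taking $\xi=0$ gives $H(z^2,\bar z^2)=H(|z|^2,\bar z^2)=0$. Conjugation gives $H(|z|^2,z^2)=0$ and $H(\bar z^2,\bar z^2)=H(z^2,z^2)$. What remains is
$$\operatorname{Im}(\kappa\bar\xi)\big[H(|z|^2,|z|^2)-H(z^2,z^2)\big]=0.$$
So $H$ is a multiple of the identity in the basis $z^2,|z|^2,\bar z^2$.

If $S$ contains a quadratic monomial, then $H$ is singular and hence zero. In this case $w_2>0$, so the limiting inner product is positive definite on all even polynomials of degree at most 2. Thus $H=0$ implies $\mathcal H_2\subset S$.

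Otherwise the only even monomial of $S$ is $1$. Then $H(z^2,z^2)=w_2$, while $H(|z|^2,|z|^2)=w_0m/(m+1)$. These cannot agree for every $m>0$. ∎

### A.6 Proof for Corollary 1

Solving (A.7) for $j=1,3$ gives (4.2). The denominator is positive by the Cauchy–Schwarz inequality. As $T\to\infty$ we have $M_j/T\to\rho_*^j$, so $M_2M_6/(M_2M_6-M_4^2)\to\infty$. Since $(w_2-w_0)l_q>0$, it follows that $\hat l\to\infty$ and $-\hat\alpha/\hat l\to\rho_*^2$. ∎

### A.7 Proof for Proposition 2

The rescaled targets are $b=\ell_b+\varepsilon Q_b+O(\varepsilon^2)$. If $\mathcal H_1\subset S$, then
$$(\mathcal P_{\mathcal D}-\mathcal P_S)b=\varepsilon(Q_b-\mathcal P_SQ_b)+O(\varepsilon^2).$$
By (A.2), the norms $\|\cdot\|_\varepsilon$ and $\|\cdot\|$ agree on $\operatorname{span}\mathcal D$ up to a factor $1+O(\varepsilon)$. This proves the expansion. We always have $\|Q_b-PQ_b\|\le\|Q_b\|$, with equality for odd libraries.

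If $S$ omits $x$ or $y$, its score has a positive limit, because the Jacobian is invertible. Under the hypothesis on $Q_b$, sets containing $\mathcal H_1\cup\mathcal H_2$ therefore have score $O(\varepsilon^2)$, while all other sets have score at least a positive constant times $\varepsilon$. This proves the claim for ESR, and for GBSR by induction on its steps. For $S=\mathcal H_1\cup\mathcal H_2$, we have $g=q$ and $k$ is linear, so $\hat l=l_q$. ∎

### A.8 Proof for Proposition 3

In the time $\tau=\eta t$, the real parts of the normal equations are
$$\int_0^T\eta^{-1}\operatorname{Re}\hat p(|z|^2)\,|z|^{2j}\,d\tau=\Big[\frac{|z|^{2j}}{2j}\Big]_{\tau=0}^{\tau=T},\qquad j=1,\dots,m+1 .$$
With $\rho$ in place of $|z|$, this linear system has a positive definite matrix and is solved by $p$. The matrices and right sides of the two systems differ by $O(\delta)$, uniformly in $\eta$. Hence so do their solutions. ∎
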